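# Kernel approximation with the accuracy of the SVD in any dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The truncated SVD is the best rank $r$ approximation of a kernel matrix in spectral norm, but its computation starts from all $n^2$ entries. We show that its error can be matched up to a factor $1+\epsilon$, for arbitrary points in $\mathbb R^d$, without forming the matrix. Up to a polynomial in $r$, $1/\epsilon$ and logarithms, the time is $n^{1.173+o(1)}d$ for the Gaussian and Matérn kernels and $nd$ for the rational quadratic kernels. The second bound is the size of the input. No assumption is made on coherence, eigengap, bandwidth, effective dimension or $d$. The algorithm alternates between fitting a rank $r$ factor and using that factor to choose a projection of the data, Nyström columns and sampled entries.

## 1 Introduction

The main cost of kernel learning is the kernel matrix. For $n$ points in $\mathbb R^d$, direct evaluation takes $O(n^2d)$ time. A factorization $K\approx UU^T$ with $U\in\mathbb R^{n\times r}$ avoids this cost, provided that $U$ can be found quickly.

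Let $K_{ij}=w_iw_j\,\kappa(|x_i-x_j|^2)$ with weights $w_i\in(0,1]$. The usual kernel matrix has all $w_i=1$. Fix $\beta>0$, and let $V$ have the Gamma density $v^{\beta-1}e^{-v}/\Gamma(\beta)$. We consider three kernels, with the bandwidth absorbed into the points:

- **Gaussian (RBF):** $\kappa(s)=e^{-s}$.
- **Matérn:** $\kappa(s)=\mathbb E\,e^{-s/(4V)}$. For $\beta=1/2$ this is the Laplace kernel $e^{-|x-y|}$.
- **Rational quadratic:** $\kappa(s)=(1+s)^{-\beta}=\mathbb E\,e^{-sV}$. This includes the Cauchy and inverse multiquadric kernels.

The smallest spectral error at rank $r$ is the eigenvalue $\lambda_{r+1}(K)$, so the natural goal is

$$\|K-UU^T\|\le(1+\epsilon)\,\lambda_{r+1}(K).\tag{1}$$

Bhardwaj and Karnick [1] proposed KALS, which runs alternating least squares (ALS) on sampled entries from a Nyström start, and compared its spectral error with that of the SVD on RBF kernels. Their analysis assumes incoherence, and they asked for efficient sampling schemes that remove the assumption.

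For general positive semidefinite (PSD) matrices, no such scheme achieves (1). The identity matrix with a hidden $2\times2$ block of ones has $\lambda_1=2$ and $\lambda_2=1$, and finding the block takes $\Omega(n^2)$ entries. A solution must therefore use the geometry of the kernel.

In this paper we achieve (1) for all three kernels and all data, up to an additive precision $\eta$ that enters the time only through $\log(1/\eta)$. The time is subquadratic in $n$ and nearly linear in $d$.

### 1.1 Literature Review

The Nyström method [2] builds $U$ from columns of $K$. With recursive sampling [3] it reaches spectral error $\mu$ from about $d_\mu=\operatorname{tr}K(K+\mu I)^{-1}$ columns. The cost of kernel sketches [4, 5] also depends on $d_\mu$. At $\mu=\lambda_{r+1}$, this effective dimension can be of order $n$ even for $r=1$. Relative error from nearly linearly many entries is known in Frobenius norm [6, 7] and trace norm [3, 8], but neither guarantee implies (1). MEKA [9] uses clustering to reduce memory.

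The closest work uses kernel density estimation (KDE) [10]. Backurs et al. [11] and Shah et al. [12] find a unit vector $u$ with $u^TKu\ge(1-\epsilon)\lambda_1$. Their time is $n^{1.173+o(1)}d$ for the Gaussian kernel, and smaller for the Laplace and rational quadratic kernels. This error is relative to $\lambda_1$, so it does not give (1) even for $r=1$. Bakshi et al. [13] use KDE to obtain additive Frobenius error. We know of no published subquadratic algorithm for (1) on arbitrary high-dimensional data.

| Algorithm | Guarantee | Time |
|---|---|---|
| Subspace iteration on the full matrix [14] | (1) | $n^2d$ |
| Recursive Nyström [3] | spectral error $\mu$ | $nd_\mu(d+d_\mu)$ |
| PSD sampling [6, 7] | relative Frobenius error | $nd$ |
| KDE power method, Gaussian [11, 12] | top eigenvector | $n^{1.173+o(1)}d$ |
| This paper, Gaussian and Matérn | (1) | $n^{1.173+o(1)}d$ |
| This paper, rational quadratic | (1) | $nd$ |

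Table 1: Running times, omitting polynomials in $r$, $1/\epsilon$ and logarithms.

Several ingredients have precedents. El Karoui [15] showed that kernel matrices of random high-dimensional data are close to their linearizations. We use a linearization that is valid for all data. Low rank plus sparse approximations appear in [16]. Our entry sampler combines the KDE tree of [13], row allocations in the style of [17], and inner product estimation as in [18]. Shifted grids come from [19] and Gaussian sums from [20].

## 2 Proposed Method

Write $\circ$ for the entrywise product, $\exp$ for the entrywise exponential, $J$ for the all-ones matrix and $D_u$ for $\operatorname{diag}(u)$. The matrix $X$ has the points as rows. Define

$$K_\theta[u]_{ij}=u_iu_j\,e^{-\theta|x_i-x_j|^2}.$$

Lemmas 6 and 7 below reduce the problem to a Gaussian matrix $K=K_1[w]$ on a cluster of polylogarithmic radius.

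Given an orthogonal projection $P$, put $\xi_i=x_i-Px_i$ and $G_{ij}=\langle\xi_i,\xi_j\rangle$. Let $K^P_\theta[u]$ be defined like $K_\theta[u]$, but on the points $Px_i$. Set $\omega_i=w_ie^{-|\xi_i|^2}$ and $A=K_1^P[\omega]$. Then

$$K=A\circ\exp(2G)=A+2A\circ G+S,\qquad S=A\circ\big(\exp(2G)-J-2G\big).\tag{2}$$

The current factor $U$ determines a projection of rank at most $r^2$ for which all three terms can be handled. The matrix $A$ is close to low rank plus sparse. A product with $A\circ G$ costs $d$ products with $A$. The matrix $S$ is entrywise nonnegative and has small norm, so its entries can be sampled.

**Algorithm 1** Approximation of a Gaussian matrix on one cluster

**Require:** points, weights, rank $r$, a bound $\Lambda^*\ge\lambda_{r+1}(K)$, accuracy $\gamma$
**Ensure:** $\tilde K$ with $\|K-\tilde K\|\le\gamma\Lambda^*$

1. Set $U\leftarrow0$ and $\Lambda\leftarrow\max(n,\Lambda^*)$.
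2. While $\Lambda>8\Lambda^*$: set $\tilde K\leftarrow\mathrm{Refine}(U,\Lambda,1/24)$, fit $U$ to $\tilde K$ by ALS, and halve $\Lambda$.
3. Return $\mathrm{Refine}(U,\Lambda,\gamma/8)$.

The procedure $\mathrm{Refine}(U,\Lambda,\gamma)$ has three steps.

1. Let $P$ project onto the span of approximate top $r$ right singular vectors of $D_uX$, over all columns $u$ of $U$.
2. Call $i$ *heavy* if $\sum_kU_{ik}^2\ge\omega_i^2/(2r^2)$, and *light* otherwise. Form a Nyström approximation of $A$ from heavy columns. Replace its light–light block by reweighted sampled entries of $A$, giving $\tilde A$.
3. Sample entries of $S$, giving $\tilde S$. Return $\tilde A\circ(J+2G)+\tilde S$ as an operator.

### 2.1 Theoretical Analysis

Let $r\ge1$, $\epsilon,\eta\in(0,1/2]$ and $\ell=\log(ndr/(\epsilon\eta))$. The symbol $\mathcal P$ stands for any quantity bounded by a polynomial in $r$, $1/\epsilon$ and $\ell$, where the polynomial depends only on $\beta$. Put $Q=n^{0.173+o(1)}$. A *fast operator* of order $N$ is a symmetric matrix that can be applied to a vector in time $Nd\mathcal P$. We count exact arithmetic operations, including exponentials and factorizations of small matrices at their usual cost.

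**Theorem 1.** *For any points and weights, a randomized algorithm returns a fast operator $\tilde K$ and a matrix $U\in\mathbb R^{n\times r}$ such that, with probability at least $0.9$,*

$$\|K-\tilde K\|\le\epsilon\lambda_{r+1}(K)+\eta,\qquad \|K-UU^T\|\le(1+\epsilon)\lambda_{r+1}(K)+\eta.$$

*The time is $ndQ\mathcal P$ for the Gaussian and Matérn kernels, and $nd\mathcal P$ for the rational quadratic kernel.*

On each cluster, the analysis of Algorithm 1 is an induction:

1. Base case: $U=0$ has error at most $n$.
2. Inductive hypothesis: $\|K-UU^T\|\le\Lambda$.
3. Inductive step: $U$ gives enough information about $K$ to halve $\Lambda$.

All accuracy parameters $\gamma$ below lie in $[1/\mathcal P,1]$. Each randomized subroutine is run with failure probability $e^{-c\ell}$ for a large constant $c$. There are $e^{O(\ell)}$ failure events, which we exclude by a union bound. Times are bounded in expectation outside these events, and the run is stopped at a large constant multiple of the total bound.

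**Published tools.** We use the Johnson–Lindenstrauss (JL) lemma, Chernoff bounds and the following results.

**(T1) Subspace iteration** [14]. With $\mathcal P$ products by $B$ and $B^T$, and $\mathcal P$ further operations per row and column, one finds $Z$ with at most $r$ orthonormal columns and a number $s$ such that
$$\sigma_{r+1}(B)\le\|B-ZZ^TB\|\le s\le(1+\gamma)\sigma_{r+1}(B).$$
The power method supplies $s$ and selects the best of $O(\ell)$ runs. ALS applied to all of $B$ generates the same subspaces as this iteration.

**(T2) Nyström** [3]. For a PSD matrix $B$ of order $N$ and $\mu>0$, one finds $k=O((1+d_\mu(B))\ell)$ columns whose Nyström approximation has spectral error at most $\mu$. This takes $O(Nk)$ entries and $O(Nk^2)$ operations.

**(T3) KDE** [10], as stated in [12, Section 1]. A set of $N\le n$ points in dimension $\mathcal P$ can be preprocessed in time $NQ\mathcal P$. A query $y$ then returns $\sum_j(e^{-|y-x_j|^2}+1/n)$ within a factor $1+1/\log_2(2n)$, in time $Q\mathcal P$. Sets smaller than $n^{0.1}$ are summed directly.

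**(T4) Matrix Bernstein** [21]. Let $Y_k$ be independent symmetric matrices of order $N$, with $\|Y_k\|\le R$ and $\|\sum\mathbb EY_k^2\|\le v$. Then $\|\sum(Y_k-\mathbb EY_k)\|\ge t$ has probability at most $2N\exp(-t^2/(2v+4Rt/3))$.

**Elementary facts.** For PSD $B$, write $\operatorname{tail}_k(B)=\sum_{j>k}\lambda_j(B)$.

**(E1)** If $G\succeq0$, the map $B\mapsto B\circ G$ preserves $\preceq$. Hence $\|B\circ G\|\le\|B\|\max_iG_{ii}$ for symmetric $B$. Comparing Taylor coefficients also gives
$$G\preceq\exp(G)-J\preceq G\circ\exp(G).$$

**(E2)** If $|u|\le|v|$ entrywise, then $\lambda_j(K_\theta[u])\le\lambda_j(K_\theta[v])$ for all $j$. Indeed, $K_\theta[u]$ has the same nonzero eigenvalues as $\sum_iu_i^2\phi_i\phi_i^T$, where the $\phi_i$ are unit Gram vectors of $K_\theta[\mathbf 1]$.

**(E3)** Suppose $0\preceq B\preceq F+R$ with $F,R\succeq0$ and $\operatorname{rank}F\le k$. Weyl's inequality gives $\operatorname{tail}_k(B)\le\operatorname{tr}R$. Hence $\operatorname{tail}_r(B)\le k\lambda_{r+1}(B)+\operatorname{tr}R$.

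In Lemmas 1–4 there are $N\le n$ points, all of norm at most $\rho$. Here $1\le\rho\le\mathcal P$ and $\rho^2$ is a power of two. Put $\Theta=\{1,\frac12,\frac14,\dots,\frac1{4\rho^2}\}$.

The first lemma takes the place of incoherence. A good factor at one bandwidth controls the kernel at every wider bandwidth.

**Lemma 1 (Wider bandwidths).** *Let $K=K_1[w]$, $U\in\mathbb R^{N\times r}$ and $\|K-UU^T\|\le\Lambda$. Then $\lambda_{r+1}(K_\theta[u])\le4\Lambda$ for every column $u$ of $U$ and every $\theta\in[0,1]$.*

*Proof.* We have $\lambda_{r+1}(K)\le\Lambda$ and $uu^T\preceq K+\Lambda I$. Thus $u$ is the image under $[K^{1/2},\sqrt\Lambda I]$ of a vector of norm at most one. This gives $u=h+f$ with $hh^T\preceq K$ and $|f|^2\le\Lambda$.

Let $M=K_{1-\theta}[w]$, so that $M_{ij}\ge K_{ij}\ge0$. We find $g$ with $gg^T\preceq M$ and $|g|\ge|h|$ entrywise. If $h=0$, take $g=0$. Otherwise let $\psi_i$ be Gram vectors of $M$, and let $z$ be the point of least norm in the convex hull of $\{\psi_i/|h_i|:h_i\ne0\}$.

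Write $z=\sum a_i\psi_i$ with $a_i\ge0$ and $\sum a_i|h_i|=1$. With $b_i=a_i\operatorname{sign}(h_i)$,
$$|z|^2=a^TMa\ge a^TKa\ge b^TKb\ge(b^Th)^2=1.$$
Minimality of $z$ gives $\langle z,\psi_i\rangle\ge|h_i||z|^2$ whenever $h_i\ne0$. So $g_i=\langle z,\psi_i\rangle/|z|$ has both properties.

By (E1), $K_\theta[g]\preceq M\circ K_\theta[\mathbf 1]=K$. By (E2), $\lambda_{r+1}(K_\theta[h])\le\Lambda$. Finally, write $K_\theta[\mathbf 1]=\Phi\Phi^T$. The rows of $\Phi$ are unit vectors, so
$$\sigma_{r+1}(D_u\Phi)\le\sigma_{r+1}(D_h\Phi)+\|D_f\Phi\|_F\le2\sqrt\Lambda.\qquad\square$$

**Lemma 2 (Spectral tail).** *Suppose the points span a space of dimension at most $m$, and $\lambda_{r+1}(K_\theta[u])\le\mu$ for all $\theta\in\Theta$. Then*
$$\text{(i)}\ \ \sigma_{r+1}(D_uX)^2\le4\rho^2\mu,\qquad\text{(ii)}\ \ \operatorname{tail}_r(K_1[u])\le12\rho^2r(r+m)\mu.$$

*Proof.* Delete the indices with $u_i=0$. Put $\theta_0=1/(4\rho^2)$, $Y=2\theta_0XX^T$ and $v_i=u_ie^{-\theta_0|x_i|^2}$. Then
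$$B:=K_{\theta_0}[u]=vv^T\circ\exp(Y)\succeq D_vYD_v.$$
Since $|u_i|\le e^{1/4}|v_i|$, we get $\sigma_{r+1}(D_uX)^2\le2e^{1/2}\rho^2\mu$. This proves (i).

Let $T(\theta)=\operatorname{tail}_r(K_\theta[u])$, and let $B_r$ be the best rank $r$ approximation of $B$. By (E1),
$$B\preceq(vv^T+Y\circ B_r)+Y\circ(B-B_r).$$
The first term has rank at most $1+rm$. The second has trace at most $T(\theta_0)/2$, because $Y_{ii}\le1/2$. So (E3) gives $T(\theta_0)\le2(1+rm)\mu$.

Now let $\theta\in\Theta$ with $\theta<1$. Write $K_\theta[\mathbf 1]=F+R$, where $D_uFD_u$ is the best rank $r$ approximation of $K_\theta[u]$. Both $F$ and $R$ are PSD, and
$$K_{2\theta}[\mathbf 1]=F\circ F+R\circ(2F+R).$$
The first term has rank at most $r^2$, and the diagonal of $2F+R$ is at most $2$. Multiplying by $D_u$ on both sides and using (E3) gives $T(2\theta)\le r^2\mu+2T(\theta)$. Therefore
$$T(1)\le4\rho^2\big(T(\theta_0)+r^2\mu\big)\le12\rho^2r(r+m)\mu.\qquad\square$$

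The next lemma keeps the time linear in $d$. It proposes about $Nd$ entries, but computes only about $N$ of them in full.

**Lemma 3 (Sampling).** *Let $C$ be the Gram matrix of $N$ given unit vectors in $\mathbb R^d$. Let $W$ be a sum of at most two matrices $K_1[v]$ with $v\ge0$, each on its own points of norm at most $\rho$ in $\mathbb R^d$. Let $S$ be symmetric, with entries computable in time $O(d)$. Suppose that, for a given $\Lambda>0$,*
$$0\le S_{ij}\le W_{ij}C_{ij}^2,\qquad\|W\circ C\circ C\|\le\Lambda,\qquad\|W\|\le d\Lambda.$$
*Then in time $NdQ\mathcal P$ one finds a symmetric $\tilde S$ with $N\mathcal P$ nonzero entries and $\|S-\tilde S\|\le\gamma\Lambda$. If $W=vv^T$ for a given $v\ge0$, the time is $Nd\mathcal P$.*

*Proof. Proposals.* Zero rows of $W$ may be ignored. For each other row $i$, we construct a distribution $q_i$ on columns and a number $b_i$ such that
$$W_{ij}\le b_iq_{ij}\le O(W_{ij}+\Lambda/n).\tag{3}$$
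A proposal draws $j$ from $q_i$ and returns $q_{ij}$ with it. If $W=vv^T$, take $q_{ij}\propto v_j$. A proposal then costs $O(\ell)$.

Otherwise, treat each summand $K_1[v]$ as follows. A JL map to dimension $O(\rho^4\ell)$ preserves squared distances up to an additive $1$. Call the images $x_i'$. Since $v_j^2\le W_{jj}\le\Lambda$, we can round $v_j$ up to one of $O(\log 2n)$ values $\bar v_j\le\sqrt\Lambda$ with $\bar v_j\le2v_j+\sqrt\Lambda/n$. Let $\bar W_{ij}$ be the sum, over the summands, of
$$e\,v_i\bar v_j\big(e^{-|x'_i-x'_j|^2}+1/n\big).$$
Then $W_{ij}\le\bar W_{ij}\le O(W_{ij}+\Lambda/n)$.

Build a balanced binary tree on the columns, with a structure (T3) for each node, summand and rounded value. These estimate the sum of $\bar W_{ij}$ over the columns in any node. Store each answer, so that repeated queries agree.

To draw $j$, descend the tree and choose children in proportion to their estimates. The errors along a path multiply to a constant, so $q_{ij}$ is within a constant factor of $\bar W_{ij}/\sum_k\bar W_{ik}$. Taking $b_i$ to be a suitable constant times the root estimate gives (3). A proposal costs $Q\mathcal P$.

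*Acceptance.* We accept a proposal with probability $a_{ij}=\max(C_{ij}^2,1/d)$. For unit vectors $y,y'$, draw a coordinate $k$ with probability $y_k^2$. Then $y'_k/y_k$ has mean $\langle y,y'\rangle$ and second moment at most one. After $O(Nd)$ preprocessing, a median of means therefore estimates $C_{ij}$ within $\delta$ in time $\mathcal P/\delta^2$.

Draw $p$ uniformly from $[0,1]$, and accept if $p\le1/d$. Otherwise estimate $C_{ij}$ within $\sqrt p/4$. Reject if the estimate has modulus below $\sqrt p/2$, since then $C_{ij}^2<p$. In the remaining case, compute $C_{ij}$ exactly and accept if $p\le C_{ij}^2$.

The exact computation occurs only when $p\le16C_{ij}^2$. Including the evaluation of $S_{ij}$ on acceptance, the expected cost is
$$\mathcal P\Big(1+\int_{1/d}^1\frac{dp}p\Big)+O(da_{ij})=\mathcal P+O(da_{ij}).\tag{4}$$

*Row budgets.* Let $t_i=\sum_jb_iq_{ij}a_{ij}$, so that $t_i\ge\sum_jS_{ij}$. Sum (3) over $j$, with and without the factors $a_{ij}\le C_{ij}^2+1/d$. Applying the two norm hypotheses to the all-ones vector gives the Euclidean norm bounds
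$$|t|=O(\Lambda\sqrt N),\qquad|b|=O(d\Lambda\sqrt N).\tag{5}$$

For a large constant $c$, make $\lceil c\ell b_i/\Lambda\rceil$ proposals in row $i$. By a Chernoff bound, $b_i$ times the accepted fraction is within $(t_i+\Lambda)/2$ of $t_i$. Doubling this estimate and adding $2\Lambda$ gives a number $\hat t_i$ with
$$t_i+\Lambda\le\hat t_i\le3(t_i+\Lambda).$$
Set $\tau_i=c\ell\hat t_i/(\gamma\Lambda)^2$, and order the indices so that $\tau_i$ is nondecreasing.

*The estimator.* Copy the diagonal of $S$. Make $m_i=\lceil\tau_ib_i\rceil$ fresh proposals in row $i$. For each accepted $j<i$, add
$$\frac{S_{ij}}{m_iq_{ij}a_{ij}}\,(e_ie_j^T+e_je_i^T).$$
The result $\tilde S$ has mean $S$. By (3), each term has norm at most $1/\tau_i\le\gamma^2\Lambda/(c\ell)$. The sum of the second moments is diagonal, and its $k$th entry is at most
$$\sum_j\frac{S_{kj}}{\max(\tau_k,\tau_j)}\le\frac{t_k}{\tau_k}\le\frac{(\gamma\Lambda)^2}{c\ell}.$$
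So (T4) gives the error bound.

By (5) and Cauchy–Schwarz, the two phases make $O(N+\sum\tau_ib_i)=Nd\mathcal P$ proposals. The expected number accepted is $O(N+\sum\tau_it_i)=N\mathcal P$, and a Chernoff bound gives the sparsity. Summing (4) and the proposal costs gives the time. $\square$

**Lemma 4 (Refinement).** *Let $K=K_1[w]$, and let $\Lambda>0$ be given. A fast operator $\tilde K$ with $\|K-\tilde K\|\le\gamma\Lambda$ can be computed*

*(a) in time $NdQ\mathcal P$, given $U\in\mathbb R^{N\times r}$ with $\|K-UU^T\|\le\Lambda$;*

*(b) in time $Nd\mathcal P$, if $\lambda_{r+1}(K_\theta[w])\le\Lambda$ for all $\theta\in\Theta$.*

*Proof of (a).* Put $\Lambda_1=65r\rho^2\Lambda$ and $\delta=\gamma\Lambda/(18\rho^2)$.

*Step 1: the projection.* For each column $u$ of $U$, Lemmas 1 and 2(i) give $\sigma_{r+1}(D_uX)^2\le16\rho^2\Lambda$. Apply (T1) with accuracy $1$ to $X^TD_u$, and let $P$ project onto the sum of the $r$ subspaces obtained. Then $\operatorname{rank}P\le r^2$ and $\|D_uGD_u\|\le64\rho^2\Lambda$ for every $u$.

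Since $K\preceq UU^T+\Lambda I$, (E1) gives
$$\|K\circ G\|\le\sum_u\|D_uGD_u\|+\rho^2\Lambda\le\Lambda_1.$$
By (2) and (E1), $0\preceq K-A\preceq2K\circ G$. Hence $\|A-UU^T\|\le3\Lambda_1$.

*Step 2: the matrix $A$.* Apply Lemma 1 to $A$, and then Lemma 2(ii) to the projected points, with $m=r^2$. For each column $u$,
$$\operatorname{tail}_r(K_1^P[u])\le T:=288\rho^2r^3\Lambda_1.\tag{6}$$

Let $H$ and $L$ be the heavy and light indices. On $L$ we have $u_i^2\le\omega_i^2/(2r^2)$. So the $L\times L$ block of $K_1^P[u]$ has norm at most $\|A_{LL}\|/(2r^2)$. Its trace is $|u_L|^2$, and by interlacing its tail is at most $T$. Thus $|u_L|^2\le\|A_{LL}\|/(2r)+T$, and
$$\|A_{LL}\|\le3\Lambda_1+\sum_u|u_L|^2\le3\Lambda_1+\tfrac12\|A_{LL}\|+rT.$$
It follows that $\|A_{LL}\|\le\Lambda_2:=6\Lambda_1+2rT$. Note that $1\le\Lambda_2/\delta\le\mathcal P$. Lemma 3, with $S=W=A_{LL}$ and $C=J$, gives a sparse approximation of $A_{LL}$ with error at most $\delta$.

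For the heavy block, let $\phi_i$ be Gram vectors of $K^P_1[\mathbf 1]$. Then
$$\sum_{i\in H}\omega_i^2\phi_i\phi_i^T\preceq2r^2\sum_u\sum_iu_i^2\phi_i\phi_i^T.$$
By (6) and (E3), $\operatorname{tail}_{r^2}(A_{HH})\le2r^3T$. For $\mu=\delta^2/\Lambda_2$, this gives
$$d_\mu(A_{HH})\le r^2+2r^3T/\mu\le\mathcal P.$$

Apply (T2) to $A_{HH}$, and let $A'$ be the Nyström approximation of all of $A$ from the selected columns. The residual $R=A-A'$ satisfies $0\preceq R\preceq A$. Therefore
$$\|R_{HH}\|\le\mu\le\delta,\qquad\|R_{HL}\|^2\le\|R_{HH}\|\,\|R_{LL}\|\le\mu\Lambda_2=\delta^2.$$
Replace $A'_{LL}$ by the sparse approximation of $A_{LL}$. The result $\tilde A$ satisfies $\|A-\tilde A\|\le3\delta$ and can be applied in time $N\mathcal P$.

*Step 3: the matrix $S$.* Put $M=A+K$. This matrix is PSD, dominates $A$ and $K$ entrywise, and satisfies $\|M\circ G\|\le2\Lambda_1$.

Let $g_i=|\xi_i|$ and $W=2D_g^2MD_g^2$. Let $C$ be the Gram matrix of the vectors $\xi_i/g_i$, using any unit vector when $g_i=0$. Taylor's theorem gives $0\le e^z-1-z\le\frac12z^2\max(1,e^z)$, so
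$$0\le S_{ij}\le2G_{ij}^2M_{ij}=W_{ij}C_{ij}^2.$$
By (E1), $\|W\circ C\circ C\|=2\|M\circ G\circ G\|\le4\rho^2\Lambda_1$.

Let $y_k\in\mathbb R^N$ list the $k$th coordinates of the $\xi_i$. Then $D_g^2=\sum_kD_{y_k}^2$ and $M\circ G=\sum_kD_{y_k}MD_{y_k}$. Hence
$$\|D_gMD_g\|=\|M^{1/2}D_g^2M^{1/2}\|\le\sum_{k=1}^d\|D_{y_k}MD_{y_k}\|\le d\,\|M\circ G\|.$$
So $\|W\|\le4d\rho^2\Lambda_1$. Lemma 3 applies with the bound $4\rho^2\Lambda_1$, and gives $\tilde S$ with $\|S-\tilde S\|\le\gamma\Lambda/2$.

Set $\tilde K=\tilde A\circ(J+2G)+\tilde S$. By (2) and (E1),
$$\|K-\tilde K\|\le3\delta(1+2\rho^2)+\gamma\Lambda/2\le\gamma\Lambda.$$
It is a fast operator because $\tilde A\circ G=\sum_kD_{y_k}\tilde AD_{y_k}$.

*Proof of (b).* In Step 1, use the single vector $u=w$. Lemma 2(i) and (T1) give $\operatorname{rank}P\le r$ and $\|D_wGD_w\|\le16\rho^2\Lambda$.

For Step 2, put $\omega_i^{(\theta)}=w_ie^{-\theta|\xi_i|^2}\ge\omega_i$. As in (2), $K_\theta^P[\omega^{(\theta)}]\preceq K_\theta[w]$. So (E2) gives $\lambda_{r+1}(K^P_\theta[\omega])\le\Lambda$ for all $\theta\in\Theta$. By Lemma 2(ii), $\operatorname{tail}_r(A)\le24\rho^2r^2\Lambda$. Thus $d_\delta(A)\le\mathcal P$, and (T2) alone gives $\tilde A$ with error at most $\delta$.

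In Step 3, take $M=ww^T$. It has the three properties of $M$ listed there, and now $W$ has rank at most one. No KDE structure is needed. $\square$

**Lemma 5 (ALS step).** *Let $K\succeq0$ have order $N$. Given $\delta$ and a fast operator $\tilde K$ with $\|K-\tilde K\|\le\delta$, one finds $U\in\mathbb R^{N\times r}$ in time $Nd\mathcal P$ such that*
$$\|K-UU^T\|\le(1+\gamma)\lambda_{r+1}(K)+6\delta.$$

*Proof.* Apply (T1) to $B=\tilde K+\delta I\succeq0$. Put $U=BZ((Z^TBZ)^\dagger)^{1/2}$, padded with zero columns if needed, and $\Pi=I-ZZ^T$. The matrix $B-UU^T$ is PSD and annihilates $Z$, so
$$B-UU^T=\Pi(B-UU^T)\Pi\preceq\Pi B\Pi.$$
Its norm is therefore at most $(1+\gamma)(\lambda_{r+1}(K)+2\delta)$. Finally, $\|K-B\|\le2\delta$. $\square$

The last two lemmas remove the bound on the radius and pass to the other kernels.

**Lemma 6 (Clustering).** *Let $K=K_1[w]$ on arbitrary points, and let $\delta\ge e^{-O(\ell)}$. In time $nd\mathcal P$ one finds $k+1=O(\ell)$ partitions of the points into clusters of diameter at most $\rho=O(\ell^2)$, with the following property. Fast operators within $\delta/(k+2)$ of the principal submatrices on the clusters combine into a fast operator within $\delta$ of $K$.*

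*Proof.* Choose $\Delta=O(\sqrt\ell)$ with $\Delta\ge1$ and $ne^{-\Delta^2}\le\delta/(k+2)$. Apply a JL map to dimension $k=O(\ell)$ that preserves distances within a factor $2$. For $t=0,\dots,k$, partition the images by the grid of side $5\Delta(k+1)$ shifted by $5\Delta t\mathbf 1$. The clusters have diameter $O(\Delta k^{3/2})$ in $\mathbb R^d$.

Each coordinate of an image is within $2\Delta$ of a wall for at most one $t$. So each point $i$ has a grid $t(i)$ in which its image is more than $2\Delta$ from every wall. Its cluster in that grid contains all points within distance $\Delta$ of $x_i$.

Let $B_t$ be the block diagonal restriction of $K$ to partition $t$, and let $E_t$ select the rows with $t(i)=t$. Every entry of $K-\sum_tE_tB_t$ has modulus at most $e^{-\Delta^2}$, so this matrix has norm at most $\delta/(k+2)$. Replace the blocks by their approximations and symmetrize. The total error is at most $\delta$. $\square$

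We translate each cluster so that one of its points is the origin, and round $\rho^2$ up to a power of two.

**Lemma 7 (Gaussian sums).** *Let $K$ be a Matérn or rational quadratic matrix, and let $\zeta\ge e^{-O(\ell)}$. There are explicit positive numbers $\theta_t$ and $c_t=O(1)$, for $t\in\mathbb Z$, and a set $\mathcal T$ of $O(\ell^2)$ indices, such that*
$$\Big\|K-\sum_{t\in\mathcal T}c_tK_{\theta_t}[w]\Big\|\le\zeta,\qquad c_tK_{\theta_t}[w]\preceq K+\zeta I\quad\text{for all }t\in\mathbb Z.$$
*For the rational quadratic kernel, every $t$ has an index $t'$ with $\theta_{t'}=\theta_t/2$ and $c_{t'}\ge2^{-\beta}c_t$.*

*Proof.* Substituting $V=e^z$ gives $\kappa(s)=\int_{\mathbb R}f_s(z)\,dz$, where
$$f_s(z)=e^{\beta z-e^z-s\theta(z)}/\Gamma(\beta).$$
Here $\theta(z)=e^{-z}/4$ for the Matérn kernel and $\theta(z)=e^z$ for the rational quadratic kernel. For $|y|\le\pi/3$ and $s\ge0$,
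$$|f_s(x+iy)|\le e^{\beta x-e^x/2}/\Gamma(\beta).$$
The right side decays at both ends and has integral $2^\beta$. By [22, Theorem 5.1], the trapezoidal rule with step $h$ has error at most $2^{\beta+1}/(e^{2\pi^2/(3h)}-1)$, uniformly in $s$.

Take $h=(\ln2)/m$, with an integer $m=O(\ell)$ that makes this error at most $\zeta/(2n)$. Put $\theta_t=\theta(th)$ and $c_t=he^{\beta th-e^{th}}/\Gamma(\beta)$. The full sum over $\mathbb Z$ is within $\zeta/2$ of $K$ in norm. All its terms are PSD, which proves the second claim.

For a large constant $c$, the weights with $|th|>c\ell$ total at most $\zeta/(2n)$. Dropping them proves the first claim. For the last claim, take $t'=t-m$. $\square$

**Proof of Theorem 1.** First suppose that a bound $\Lambda^*\ge\max(\lambda_{r+1}(K),\eta)$ is given. We construct a fast operator with error at most $\gamma\Lambda^*$.

*Gaussian kernel.* Apply Lemma 6 with $\delta=\gamma\Lambda^*$. By interlacing, $\Lambda^*$ also bounds the $(r+1)$st eigenvalue on every cluster. Run Algorithm 1 on each cluster with accuracy $\gamma/(k+2)$.

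The invariant $\|K-UU^T\|\le\Lambda$ holds at the start. If $\Lambda>8\Lambda^*$, Lemma 4(a) gives an operator with error at most $\Lambda/24$. Lemma 5 with accuracy $1$ then gives a factor with error at most $2\Lambda^*+\Lambda/4\le\Lambda/2$, so the invariant is preserved.

After $O(\ell)$ iterations we have $\Lambda\le8\Lambda^*$, and the last call has the required error. The cluster sizes sum to $O(n\ell)$, so the time is $ndQ\mathcal P$. This argument uses $\Lambda^*\ge\eta$ only in the form $\Lambda^*\ge e^{-O(\ell)}$.

*Matérn kernel.* Apply Lemma 7 with $\zeta=\gamma\eta/2$. Then
$$\lambda_{r+1}(K_{\theta_t}[w])\le2\Lambda^*/c_t\qquad\text{for all }t\in\mathbb Z.\tag{7}$$
For each $t\in\mathcal T$, scale the points by $\sqrt{\theta_t}$. The Gaussian case approximates $K_{\theta_t}[w]$ within $\delta_t=\gamma\Lambda^*/(2|\mathcal T|c_t)$. Summing with weights $c_t$ gives total error at most $\gamma\Lambda^*$, in time $ndQ\mathcal P$.

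*Rational quadratic kernel.* The bound (7) holds again. For each $t\in\mathcal T$, scale the points and apply Lemma 6 with $\delta_t$. By (7) and the last claim of Lemma 7, in the original scaling,
$$\lambda_{r+1}(K_{\theta\theta_t}[w])\le2(4\rho^2)^\beta\Lambda^*/c_t\qquad\text{for all }\theta\in\Theta.$$
The clusters inherit this bound, and it is at most $\mathcal P\delta_t$. So Lemma 4(b) applies directly to each cluster. The total time is $nd\mathcal P$.

*Finding $\Lambda^*$.* Start from $\Lambda^*=n$. Build $\tilde K$ with error at most $\Lambda^*/20$, and use (T1) to find $s$ between $\sigma_{r+1}(\tilde K)$ and $2\sigma_{r+1}(\tilde K)$. If $s\le\Lambda^*/4$ and $\Lambda^*\ge2\eta$, halve $\Lambda^*$ and repeat. The halved bound is valid, since in this case $\lambda_{r+1}(K)\le0.3\Lambda^*$.

The loop stops after $O(\ell)$ rounds. At that point either $\Lambda^*<2\eta$ or $\lambda_{r+1}(K)\ge\Lambda^*/8-\Lambda^*/20$. In both cases $\Lambda^*\le14(\lambda_{r+1}(K)+\eta)$.

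Finally, build $\tilde K$ with $\gamma=\epsilon/200$ and apply Lemma 5 with accuracy $\epsilon/2$. Both bounds of the theorem follow. $\square$

### 2.2 Consequences and Limits

The operator $\tilde K$ approximates the whole matrix, so it also serves for learning tasks. The cost depends on the number of eigenvalues above the regularization level, which can be far smaller than the effective dimension.

**Corollary 1 (Eigenvalues and ridge regression).** *Within the time bounds of Theorem 1, and with probability at least $0.8$, one can:*

1. *estimate every $\lambda_j(K)$ with $j\le r+1$ within $\epsilon\lambda_j(K)+\eta$;*
2. *given $y$ and $\mu\ge\max(\lambda_{r+1}(K),\eta)$, compute $(K+\mu I)^{-1}y$ to relative error $\epsilon$ in the norm defined by $K+\mu I$.*

*Proof.* Run Theorem 1 with $\epsilon/20$ and $\epsilon\eta/20$ in place of $\epsilon$ and $\eta$. For the first part, apply (T1) to $\tilde K$ at rank $j-1$ and use Weyl's inequality.

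For the second part, $\tilde K+\mu I$ lies between $(1\pm\epsilon/10)(K+\mu I)$. Also $K+\mu I\preceq UU^T+4\mu I\preceq7(K+\mu I)$. So $O(\ell)$ conjugate gradient steps on $\tilde K+\mu I$, preconditioned by $UU^T+4\mu I$, suffice. $\square$

The factor $nd$ in Theorem 1 is necessary. Take unit weights and equal points, and move one coordinate of one point far away. This changes $K$ by about $\sqrt n$ in norm, while $\lambda_2\le1$ before and after. For large $n$ an algorithm must detect the change, so it must read $\Omega(nd)$ coordinates.

The middle term of (2) cannot be replaced by a few more columns and entries. In high dimension, low rank plus sparse matrices need a rank or a row sparsity that grows polynomially with $d$.

**Proposition 1 (Low rank plus sparse).** *Let $d$ be a power of two. There is a Gaussian kernel matrix on $2d$ points in $\mathbb R^d$ with the following property. If $\|K-F-S\|\le\lambda_2(K)/10$, where $F$ has rank $k$ and $S$ has at most $s\ge1$ nonzeros per row, then $k+1\ge\frac38\lfloor d/(4s)\rfloor$.*

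*Proof.* Let $H$ be a $\pm1$ Hadamard matrix. Take the standard basis and the columns of $H/\sqrt d$, all scaled by $\sqrt\delta$. As $\delta\to0$,
$$\lambda_2(K)\le\|K-e^{-2\delta}J\|=4\delta+O_d(\delta^2).$$
The off-diagonal block of $K$ is $e^{-2\delta}(J\cosh a+H\sinh a)$, with $a=2\delta/\sqrt d$. For small $\delta$, rescaling this block gives $H=F'+S'+E$. Here $\operatorname{rank}F'\le k+1$, the rows of $S'$ have at most $s$ nonzeros, and $\|E\|\le\sqrt d/4$.

Choose $b=\lfloor d/(4s)\rfloor$ columns at random. A fixed row of $S'$ vanishes on them with probability at least $3/4$. By Markov's inequality, the same row of $E$ has squared norm at most $b/4$ on them with probability at least $3/4$. So for some choice of columns, at least $d/2$ rows have both properties.

The resulting submatrix $H'$ is within $\|H'\|_F/2$ of a matrix of rank at most $k+1$, in Frobenius norm. Since $\|H'\|^2\le d$, the Eckart–Young theorem gives $(k+1)d\ge\frac34\|H'\|_F^2\ge\frac38db$. $\square$

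## 3 Conclusion

For the Gaussian, Matérn and rational quadratic kernels, the spectral error of the SVD can be matched on all data, in time subquadratic in $n$ and nearly linear in $d$. For these kernels, this supplies the sampling scheme without incoherence that was sought in [1]. For the rational quadratic kernel, the dependence on $n$ and $d$ is optimal up to logarithms.

The guarantee concerns the algorithm given here rather than KALS itself. The polynomial $\mathcal P$ has large degree, and we report no experiments. It remains open whether the factor $n^{0.173}$ can be removed for the Gaussian and Matérn kernels, and whether the dependence on $r$ can be made nearly linear.
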